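\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\np}{\mathsf{NP}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{How Many Points Must Pay the Factor Three\\ in the Fair $k$-Center Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fair $k$-center problem asks for a prescribed number of centers from each group of points, minimizing the largest distance to a center. It is $\np$-hard to approximate below factor $3$, whereas unconstrained $k$-center has a $2$-approximation. So some point may have to be served at three times the optimal radius. We ask how many points must be, and show that the answer is a $1/e^2\approx 13.5\%$ fraction when the requirements are large.

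If every nonzero requirement is at least $r$, we sample in polynomial time an exactly fair solution that serves each point within twice the optimal radius with probability at least $1-1/e^2-2/\sqrt r$. Conversely, for every $r$ it is $\np$-hard to serve a $1-1/e^2+\epsilon$ fraction of the points within any factor below $3$. For a fixed number of groups with arbitrary requirements, we give a lottery over exactly fair solutions under which each point is farther than one, two and three optimal radii with probabilities at most $1/e+\epsilon$, $1/e^2+\epsilon$ and $0$. These bounds are Pareto optimal already for two groups. Our rounding also improves on what is known without groups: the expected distance that can be promised to every point in $k$-center drops from $1.592$ (Harris et al.) to $1+1/e+1/e^2<1.504$ times the optimal radius.
\end{abstract}

\section{Introduction}\label{sec:intro}

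A common way to summarize a data set is to pick $k$ of its points as centers and represent every point by the closest one. The $k$-center objective judges the summary by its worst represented point. A greedy algorithm comes within a factor $2$ of the optimal radius, and doing better is $\np$-hard~\cite{gonzalez,hs85}.

When the points belong to demographic groups, one may also prescribe how many centers each group contributes. This is the fair $k$-center problem~\cite{kleindessner}. It should be distinguished from (fair) $k$-supplier~\cite{hs86}, in which the candidate centers form a separate set and need no service themselves.

Fair $k$-center has a polynomial-time $3$-approximation~\cite{chen,jones}. Building on Chuzhoy et al.~\cite{chuzhoy}, Thejaswi~\cite{thejaswi} recently showed that the factor $3$ is optimal, even for two groups with nonzero requirements and even for one center per group. Measured by the worst served point, fairness thus makes $k$-center exactly as hard as $k$-supplier.

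A single badly served point is enough for such a lower bound. It does not tell us whether the loss falls on a handful of points or on most of them, nor whether it must always fall on the same ones. A natural language for both issues is that of \emph{lotteries}, in which the centers are random and every point receives its own probabilistic guarantee. Harris, Li, Pensyl, Srinivasan and Trinh~\cite{hlpst} constructed lotteries, without groups, under which every point is always within $3\,\opt$ of a center. The expected distance of each point is at most $(1+2/e)\,\opt$ for $k$-supplier, which is optimal, and at most $1.592\,\opt$ for $k$-center.

\xhdr{Technical challenges}
The standard linear program opens one unit of centers within distance $\opt$ of each point $v$, and randomized rounding misses this ball with probability at most $1/e$. For $k$-supplier nothing better is possible at any distance below $3\,\opt$, by the hardness of maximum coverage~\cite{feige}. The known improvements for $k$-center~\cite{gonzalez,hs85,hlpst} open a center at a point because that point needs service. Group requirements can forbid this step.

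A second difference from $k$-supplier survives the requirements: the candidate centers near $v$ need service too. This suggests that the ball of radius $2\,\opt$ around $v$ holds a second unit, and is missed with probability only $1/e^2$. The suggestion is false as it stands, since one center may serve $v$ and all its neighbors. Moreover, a fractional solution can be anywhere between the two situations, differently for each $v$.

\begin{tcolorbox}
\textbf{Question:} \emph{What fraction of the points can a polynomial-time algorithm for fair $k$-center serve within a factor below $3$? Can every individual point be given that chance?}
\end{tcolorbox}

\xhdr{Our contributions}
For large requirements the fraction is $1-1/e^2$. It is attained at factor $2$, and for every point individually. The algorithm rests on two ideas. The first is a valid inequality: if the ball of radius $2\,\opt$ around $v$ holds fewer than two units, the deficit is matched by centers that serve the whole neighborhood of $v$. The second is to let these centers decide, in random order, which neighborhoods are guaranteed a center. The resulting gain pays for the deficit. We obtain the following bounds for every point $v$, where $d_v$ is its distance to the random centers.

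\begin{center}
\small
\begin{tabular}{lllccc}
\hline
& Instances & Requirements met & $\Pr[d_v>\opt]$ & $\Pr[d_v>2\,\opt]$ & $\Pr[d_v>3\,\opt]$\\
\hline
Thm.~\ref{thm:basic}(a) & one group & exactly & $1/e$ & $1/e^2$ & $0$\\
Thm.~\ref{thm:basic}(b) & large requirements & within $1\pm\delta$ & $1/e+\epsilon$ & $1/e^2+\epsilon$ & $0$\\
Thm.~\ref{thm:large} & requirements $\ge4/\epsilon^2$ & exactly & $1/e+\epsilon$ & $1/e^2+\epsilon$ & --\\
Thm.~\ref{thm:fixed} & $O(1)$ groups & exactly & $1/e+\epsilon$ & $1/e^2+\epsilon$ & $0$\\
\hline
\end{tabular}
\end{center}

The first row gives expected distance $(1+1/e+1/e^2)\,\opt<1.504\,\opt$ for unconstrained $k$-center, improving on~\cite{hlpst}. In the second and third rows, each of the constants $1/e$ and $1/e^2$ is optimal on its own, and so is the expected distance $1+1/e+1/e^2$ in the second row (Theorem~\ref{thm:hardmany}). In the last row, neither constant can be lowered while keeping the other, already for two groups (Theorem~\ref{thm:hardtwo}). For many groups with small exact requirements our bounds do not meet: the fraction lies between $0.7$ and $1-1/e^2\approx0.865$. This still exceeds the value $1-1/e\approx0.632$ for $k$-supplier.

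Section~\ref{sec:problem} fixes the definitions. The algorithms are in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:hard}. Section~\ref{sec:related} discusses earlier work and the tools we borrow, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Definitions}\label{sec:problem}

\begin{definition}[The fair $k$-center problem]
The input is a metric space $(U,d)$ on $n$ points, a partition of $U$ into groups $G_1,\dots,G_t$, and integer requirements $0\le r_i\le|G_i|$ with sum $k\ge1$. A set $S\subseteq U$ is \emph{fair} if $|S\cap G_i|=r_i$ for all $i$. Its cost is $\cost(S)=\max_{v\in U}d(v,S)$, where $d(v,S)=\min_{s\in S}d(v,s)$. The least cost of a fair set is denoted by $\opt$.
\end{definition}

The case $t=1$ is unconstrained $k$-center, and the case $r_1=\dots=r_t=1$ is the \emph{one-per-group} problem. A set with at most $r_i$ points in each $G_i$ can be \emph{padded} to a fair set without increasing any distance. We call $S$ \emph{$\delta$-fair} if $|S|\le k$ and $\bigl||S\cap G_i|-r_i\bigr|\le\delta r_i$ for all $i$. The benchmark $\opt$ always refers to exactly fair sets.

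\begin{definition}[Lotteries]
A \emph{lottery} is a probability distribution over sets $S\subseteq U$. It has \emph{error $\epsilon$} if every $v\in U$ satisfies
\[
\Pr[d(v,S)>\opt]\le 1/e+\epsilon
\qquad\text{and}\qquad
\Pr[d(v,S)>2\,\opt]\le 1/e^2+\epsilon .
\]
It is \emph{safe} if every outcome has cost at most $3\,\opt$.
\end{definition}

Under a safe lottery with error $\epsilon$, every point satisfies
\[
\E\,d(v,S)\le\bigl(1+\Pr[d(v,S)>\opt]+\Pr[d(v,S)>2\,\opt]\bigr)\,\opt\le(1+1/e+1/e^2+2\epsilon)\,\opt .
\]
Throughout, we write $x(T)=\sum_{u\in T}x_u$ and $z_+=\max\{z,0\}$.

\section{Approximation Algorithms}\label{sec:alg}

We first present the rounding, which meets the requirements approximately. We then make them exact, separately for large requirements, for few groups, and for arbitrary instances.

\subsection{Unconstrained and nearly fair regimes}

\begin{theorem}\label{thm:basic}
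The following lotteries can be sampled in expected polynomial time.
\begin{itemize}
\item[(a)] For $t=1$, a safe lottery with error $0$ over sets of $k$ centers.
\item[(b)] For $\delta,\epsilon\in(0,1/2]$, a safe lottery with error $\epsilon$ over $\delta$-fair sets, provided that every nonzero requirement is at least $3\delta^{-2}\ln(2t/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof has three parts. ($i$) We strengthen the standard linear program (Claim~\ref{claim:lp}). ($ii$) We pick a random family of disjoint balls, which is likely to protect the points with little fractional mass nearby (Claim~\ref{claim:shield}). ($iii$) We round so that each of these balls receives a center (Claim~\ref{claim:round}).

For a radius $R\ge0$ and a point $v$, define
\[
N(v)=\{u:d(u,v)\le R\},\qquad B(v)=\{u:d(u,v)\le2R\},\qquad D(v)=\{u:N(v)\subseteq N(u)\}.
\]
Since $v\in N(v)$, we have $D(v)\subseteq N(v)\subseteq B(v)$. Let $\LP(R)$ be the following system in $x\in[0,1]^U$:
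\begin{align}
x(G_i)&=r_i &&\text{for all } i\in[t],\label{eq:quota}\\
x(N(v))&\ge1 &&\text{for all } v\in U,\label{eq:cover}\\
x(B(v))+x(D(v))&\ge2 &&\text{for all } v\in U.\label{eq:second}
\end{align}

\begin{claim}\label{claim:lp}
The indicator vector of a fair set $O$ of cost at most $R$ satisfies $\LP(R)$.
\end{claim}
\begin{proof}
Only \eqref{eq:second} needs an argument. Every point of $N(v)$ has a center of $O$ within distance $R$, and that center lies in $B(v)$. If $|O\cap B(v)|\ge2$, we are done. Otherwise the unique center in $B(v)$ is within $R$ of all of $N(v)$. It then belongs to $D(v)$ and is counted twice.
\end{proof}

Let $x$ be any solution of $\LP(R)$. We build a set $P$ of \emph{pivots}, starting from $P=\emptyset$. A point $v$ is \emph{free} as long as $N(v)\cap N(p)=\emptyset$ for all $p\in P$.
\begin{enumerate}
\item Give each $u$ with $x_u>0$ an independent exponential clock of rate $x_u$. (Equivalently, order these points by sampling without replacement, proportionally to $x$.)
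\item When the clock of $u$ rings, check whether some free point $p$ has $u\in D(p)$. If so, add one such $p$ to $P$. We say that $u$ \emph{creates} $p$.
\item After the last clock, add free points to $P$ one at a time until none is left.
\end{enumerate}
The balls $N(p)$, $p\in P$, are pairwise disjoint, and every $N(v)$ meets one of them. Call $v$ \emph{shielded} if $N(p)\subseteq B(v)$ for some $p\in P$.

\begin{claim}\label{claim:shield}
If $m=x(B(v))<2$, then $v$ fails to be shielded with probability at most $m-1$.
\end{claim}
\begin{proof}
Let $a=x(D(v))$ and $b=x(B(v)\setminus N(v))$. By \eqref{eq:second} and \eqref{eq:cover}, $a\ge2-m>0$ and $b\le m-1$. Let $u$ be the first point to ring in the disjoint union of $D(v)$ and $B(v)\setminus N(v)$. Then
\[
\Pr[u\notin D(v)]=\frac{b}{a+b}\le\frac{m-1}{(2-m)+(m-1)}=m-1 .
\]
Suppose that $u\in D(v)$. We show that some $w\in N(v)$ creates a pivot $p$. This suffices, because then $N(p)\subseteq N(w)\subseteq B(v)$.

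If $v$ is free when $u$ rings, then $u$ creates a pivot, and we take $w=u$. Otherwise some $w$ that rang before $u$ created a pivot $p$ for which $N(p)\cap N(v)$ contains a point $f$. As $N(p)\subseteq N(w)$, we get $d(w,v)\le d(w,f)+d(f,v)\le2R$, so $w\in B(v)$. No point of $B(v)\setminus N(v)$ rang before $u$. Hence $w\in N(v)$.
\end{proof}

Given $P$, we write $x=\mu_1+\dots+\mu_k$ as a sum of probability distributions on $U$. Each point $u$ with $x_u=1$ contributes the point mass at $u$. Each ball $N(p)$, $p\in P$, that contains no such point contributes the restriction of $x$ to $N(p)$, divided by $x(N(p))\ge1$. These distributions have disjoint supports, and their sum is at most $x$. By \eqref{eq:quota}, the remainder has an integer total mass $h$. If $h>0$, we add $h$ copies of the normalized remainder. Note that every ball $N(p)$, $p\in P$, contains the support of some $\mu_\ell$.

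\begin{claim}\label{claim:round}
Every set that meets the support of each $\mu_\ell$ has cost at most $3R$. If the points $s_\ell\sim\mu_\ell$ are drawn independently given $P$, then $S_0=\{s_1,\dots,s_k\}$ satisfies, for every $v$,
\[
\Pr[S_0\cap N(v)=\emptyset]\le1/e\qquad\text{and}\qquad\Pr[S_0\cap B(v)=\emptyset]\le1/e^2 ,
\]
where the probability is over both $P$ and the draws.
\end{claim}
\begin{proof}
Every point is within $2R$ of a pivot $p$, and the set has a point in $N(p)$. This gives the bound $3R$. Next, for every $T\subseteq U$,
\[
\Pr[S_0\cap T=\emptyset\mid P]=\prod_{\ell}\bigl(1-\mu_\ell(T)\bigr)\le e^{-x(T)} .
\]
This proves the bound for $N(v)$, and the bound for $B(v)$ when $m=x(B(v))\ge2$. Let $m<2$. Whether $v$ is shielded depends only on $P$, and if it is, then $S_0$ surely meets $B(v)$. By Claim~\ref{claim:shield} and the inequality $m-1\le e^{m-2}$,
\[
\Pr[S_0\cap B(v)=\emptyset]\le(m-1)\,e^{-m}\le e^{-2}.\qedhere
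\]
\end{proof}

Now let $R$ be the smallest distance $d(u,v)$, including $0$, for which $\LP(R)$ is feasible. Claim~\ref{claim:lp} gives $R\le\opt$. Part (a) follows by padding $S_0$ to $k$ points.

For part (b), let $K_i$ be the number of indices $\ell$ with $s_\ell\in G_i$. Given $P$, this is a sum of independent Bernoulli variables with mean $r_i$, and it is zero if $r_i=0$. For $r_i>0$, the Chernoff bound gives $\Pr[|K_i-r_i|>\delta r_i]\le2e^{-\delta^2r_i/3}\le\epsilon/t$. Repeat the whole experiment until $|K_i-r_i|\le\delta r_i$ for all $i$. This changes the probability of any event by at most $\epsilon$. Finally, add points until each $G_i$ has $\min\{K_i,|G_i|\}$ centers. Since $r_i\le|G_i|$, the result is $\delta$-fair.
\end{proof}

\subsection{Large requirements regime}

The next result meets the requirements exactly, with an error that does not depend on the number of groups.

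\begin{theorem}\label{thm:large}
If every nonzero requirement is at least $r$, then a lottery with error $2/\sqrt r$ over fair sets can be sampled in polynomial time.
\end{theorem}

\begin{proof}
Draw $s_1,\dots,s_k$ as in Claim~\ref{claim:round}, with $R\le\opt$. For each group $G_i$ that receives more than $r_i$ draws, keep a uniformly random set of $r_i$ of their indices and discard the others. Pad the remaining points to a fair set $S$. By Claim~\ref{claim:round}, it suffices to show that, for every fixed $P$ and $T\subseteq U$, the probability that $S_0$ meets $T$ while $S$ does not is at most $2/\sqrt r$.

Fix an index $\ell$ and a group $G_i$ with $\mu_\ell(G_i)>0$, so that $r_i\ge r$. Let $K$ be the number of draws other than the $\ell$-th that fall in $G_i$. Both $\E K$ and the variance of $K$ are at most $r_i$. Given the other draws and $s_\ell\in G_i$, the index $\ell$ is discarded with probability
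\[
Z_{\ell i}=\frac{(K+1-r_i)_+}{K+1}\le\frac{|K-\E K+1|}{r_i+1},
\qquad\text{and hence}\qquad
\E Z_{\ell i}^2\le\frac{r_i+1}{(r_i+1)^2}\le\frac1r .
\]
Let $A_\ell$ be the event that none of $s_1,\dots,s_{\ell-1}$ lies in $T$, and let $\alpha_\ell=\Pr[A_\ell]$. The draw $s_\ell$ is independent of the pair $(A_\ell,Z_{\ell i})$. By the Cauchy--Schwarz inequality, the probability that $s_\ell$ is the first draw in $T$ and is discarded equals
\[
\sum_i\mu_\ell(T\cap G_i)\,\E[\mathbf 1_{A_\ell}Z_{\ell i}]
\le\mu_\ell(T)\sqrt{\alpha_\ell/r}
\le\frac{2}{\sqrt r}\bigl(\sqrt{\alpha_\ell}-\sqrt{\alpha_{\ell+1}}\bigr).
\]
The last step uses $\alpha_{\ell+1}=(1-\mu_\ell(T))\alpha_\ell$ and $\sqrt{1-y}\le1-y/2$. The sum over $\ell$ telescopes to at most $2/\sqrt r$.
\end{proof}

\begin{remark}
The lottery also yields a single good solution. By Markov's inequality, an expected $O(1/\epsilon)$ samples suffice to find a fair set that serves at least a $1-1/e^2-2/\sqrt r-\epsilon$ fraction of the points within $2R\le2\,\opt$.
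\end{remark}

\subsection{Few groups regime}

Discarding centers can leave a point far away. With a fixed number of groups we can move centers instead. This keeps the factor $3$ and needs no assumption on the requirements.

\begin{theorem}\label{thm:fixed}
For every $\epsilon\in(0,1]$, one can compute in expected time $n^{O(t^6/\epsilon^2)}$ a list of $O(\epsilon^{-2}\log n)$ fair sets whose uniform distribution is a safe lottery with error $\epsilon$.
\end{theorem}

\begin{proof}
We ($i$) give each draw a backup group (Claim~\ref{claim:backup}), ($ii$) use the backups to restore the requirements at a small loss in a weighted objective (Claim~\ref{claim:repair}), and ($iii$) pass from weighted to individual guarantees by multiplicative weights.

Set $\eta=\epsilon/4$ and $\gamma=(\eta/(2t^3))^2$, and fix a radius $R$. The \emph{tests} are the $2n$ sets $N(v)$ and $B(v)$, counted with multiplicity. A test $T$ has target $\tau_T=1/e$ in the first case and $\tau_T=1/e^2$ in the second. Let $w$ be a probability distribution on the tests, and put $\tau=\sum_Tw_T\tau_T$. Let $\miss(S)$ be the weight of the tests disjoint from $S$, and let $\gain_Q(u)$ be the weight of the tests that contain $u$ and are disjoint from $Q$.

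Search over all $Q\subseteq U$ with $|Q|\le1/\gamma$ for a solution $x$ of $\LP(R)$ such that
\begin{equation}\label{eq:guess}
x_u=1\ \text{ for } u\in Q,\qquad x_u=0\ \text{ whenever }\gain_Q(u)>\gamma .
\end{equation}
The search succeeds for $R=\opt$. Indeed, start from $Q=\emptyset$, and keep adding centers of an optimal solution whose gain exceeds $\gamma$. This stops after at most $1/\gamma$ steps, and then the optimal solution satisfies \eqref{eq:guess}.

Suppose the search has returned some $Q$ and $x$. Form $P$ and $\mu_1,\dots,\mu_k$ as before, and define
\[
\pi_{\ell i}=\mu_\ell(G_i),\qquad c_{ij}=\sum_\ell\pi_{\ell i}\pi_{\ell j}=c_{ji}.
\]

\begin{claim}\label{claim:backup}
One can find in polynomial time a map $g:[k]\to[t]$ such that $\pi_{\ell,g(\ell)}>0$ for all $\ell$ and, for all $i,j\in[t]$,
\[
|g^{-1}(j)|=r_j,\qquad\Bigl|\sum_{\ell\in g^{-1}(j)}\pi_{\ell i}-c_{ij}\Bigr|\le t^2 .
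\]
\end{claim}
\begin{proof}
Consider the nonnegative $k\times t$ matrices $z$ that vanish wherever $\pi$ does, have row sums $1$, and satisfy $\sum_\ell\pi_{\ell i}z_{\ell j}=c_{ij}$ for all $i,j$. They form a polytope that contains $\pi$. Summing the last equations over $i$ shows that column $j$ has sum $\sum_\ell\pi_{\ell j}=r_j$. A vertex has at most $k+t^2$ nonzero entries, so at most $t^2$ of its rows are not integral. By the integrality of flows, these rows can be rounded within their supports while keeping all row and column sums. The resulting $0/1$ matrix defines $g$, and each sum $\sum_\ell\pi_{\ell i}z_{\ell j}$ has changed by at most $t^2$.
\end{proof}

\begin{claim}\label{claim:repair}
Given $Q$ and $x$, one can sample in polynomial time a fair set $S$ of cost at most $3R$ with $\E\,\miss(S)\le\tau+\eta$.
\end{claim}
\begin{proof}
Draw $S_0$ as in Claim~\ref{claim:round}. Then $\E\,\miss(S_0)\le\tau$, and $Q\subseteq S_0$ because each point of $Q$ has its own point mass. From now on condition on $P$. Let
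\[
I_{ij}=\{\ell:s_\ell\in G_i,\ g(\ell)=j\},\qquad n_{ij}=|I_{ij}|,\qquad\nu_{ij}=\E\,n_{ij}.
\]
The variance of $n_{ij}$ is at most $\nu_{ij}$. So $\E|\sqrt{n_{ij}}-\sqrt{\nu_{ij}}|\le\E|n_{ij}-\nu_{ij}|/\sqrt{\nu_{ij}}\le1$ if $\nu_{ij}>0$, and the left side is zero otherwise. Claim~\ref{claim:backup} gives $|\sqrt{\nu_{ij}}-\sqrt{c_{ij}}|\le t$. Since $c_{ij}=c_{ji}$,
\begin{equation}\label{eq:balance}
\E\bigl|\sqrt{n_{ij}}-\sqrt{n_{ji}}\bigr|\le2(t+1).
\end{equation}

Charge the weight of each test that meets $S_0$ but not $Q$ to one index $\ell$ with $s_\ell$ in the test. By \eqref{eq:guess}, each index is charged at most $\gamma$. The total charge is at most $1$. For each pair with $n_{ij}>n_{ji}$, take the $n_{ij}-n_{ji}$ least charged indices $\ell\in I_{ij}$, and move each $s_\ell$ to a point of $G_j$ in the support of $\mu_\ell$. The number of draws in $G_i$ becomes
\[
\sum_j\bigl(\min\{n_{ij},n_{ji}\}+(n_{ji}-n_{ij})_+\bigr)=\sum_jn_{ji}=|g^{-1}(i)|=r_i .
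\]
Pad the resulting points to a fair set $S$. Its cost is at most $3R$ by Claim~\ref{claim:round}.

The index of a point mass lies in some $I_{ii}$ and is not moved, so $Q\subseteq S$. Thus $\miss(S)-\miss(S_0)$ is at most the charge of the moved indices. For a pair with $n_{ij}>n_{ji}$, this charge is at most
\[
(n_{ij}-n_{ji})\min\{\gamma,1/n_{ij}\}\le\sqrt\gamma\,\frac{n_{ij}-n_{ji}}{\sqrt{n_{ij}}}\le2\sqrt\gamma\,\bigl(\sqrt{n_{ij}}-\sqrt{n_{ji}}\bigr).
\]
By \eqref{eq:balance}, the expected total is at most $\binom t2\cdot4(t+1)\sqrt\gamma\le2t^3\sqrt\gamma=\eta$.
\end{proof}

By Markov's inequality, an expected $O(1/\eta)$ samples give a set with $\miss(S)\le\tau+2\eta$. We compute $J=\lceil\eta^{-2}\ln(2n)\rceil$ such sets in succession, each with new weights and a new search for $Q$ and $x$. The weights are $w_T\propto e^{\eta L_T}$, where $L_T$ is the sum of $\mathbf 1[S\cap T=\emptyset]-\tau_T$ over the sets $S$ found so far. Since $e^y\le1+y+y^2$ for $|y|\le1$, each round multiplies $\sum_Te^{\eta L_T}$ by at most $1+3\eta^2$. At the end, every test therefore satisfies $\eta L_T\le\ln(2n)+3\eta^2J$, so $L_T/J\le4\eta=\epsilon$. That is, at most a $\tau_T+\epsilon$ fraction of the sets miss $T$.

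Run this procedure for the distances $R$ in increasing order, abandoning $R$ as soon as a search fails. No search fails at $R=\opt$, so the first completed list has $R\le\opt$. The searches take time $n^{O(1/\gamma)}$, which gives the stated bound.
\end{proof}

\subsection{Arbitrary requirements}

For the remaining instances, including one-per-group instances, we prove a weaker bound.

\begin{proposition}\label{prop:general}
For every instance, one can sample in polynomial time a fair set $S$ such that $\Pr[d(v,S)\le2\,\opt]\ge0.7$ for every $v\in U$.
\end{proposition}

\begin{proof}
Take a solution $x$ of $\LP(R)$ with $R\le\opt$. With probability $0.81$, draw $r_i$ points independently from each $G_i$, proportionally to $x$, and pad. With probability $0.19$, choose the pivots and take a fair set that meets every ball $N(p)$, $p\in P$. Such a set is found by a flow computation, because the $\mu_\ell$ supported in these balls assign them fractionally to groups within the capacities $r_i$.

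Let $m=x(B(v))\ge1$. By Claim~\ref{claim:shield}, the set misses $B(v)$ with probability at most $0.81\,e^{-m}+0.19\min\{1,m-1\}$. This function is convex on $[1,2]$ and decreasing afterwards. Its values at $m=1$ and $m=2$ are both below $0.3$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

Both lower bounds use one graph metric, built from two layers of a set system. They differ only in the groups. For a set $S$, let $q_1(S)$ and $q_2(S)$ be the fractions of the points at distance at least $2$ and at least $3$ from $S$, respectively. We start from the following form of Feige's theorem~\cite{feige}.

\begin{fact}[Feige, Lov\'asz and Tetali~\cite{flt}]\label{fact:flt}
Fix $c,\eta>0$. Given a family $\FF$ of subsets of a set $X$ and an integer $\kappa$, it is $\np$-hard to distinguish the case that $\kappa$ sets cover $X$ from the case that, for every $\ell\le c\kappa$, any $\ell$ sets cover at most a $1-(1-1/\kappa)^\ell+\eta$ fraction of $X$.
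\end{fact}

\subsection{Large requirements and one-per-group regimes}

\begin{theorem}\label{thm:hardmany}
Fix $\epsilon\in(0,1)$ and a positive integer $r$, and let $\delta=\epsilon/9$. For instances whose requirements are all equal and at least $\max\{r,\sqrt t\}$, it is $\np$-hard to distinguish the following cases.
\begin{itemize}
\item[(a)] $\opt=1$.
\item[(b)] Every $\delta$-fair set $S$ has $q_1(S)\ge1/e-\epsilon$ and $q_2(S)\ge1/e^2-\epsilon$, and the average of $d(v,S)$ over $v\in U$ is at least $1+1/e+1/e^2-\epsilon$.
\end{itemize}
The same two cases are $\np$-hard to distinguish for one-per-group instances.
\end{theorem}

\begin{proof}
We ($i$) normalize the set system (Claim~\ref{claim:sets}), ($ii$) build an instance in which a cover gives radius $1$ (Claim~\ref{claim:yes}), and ($iii$) count the distant points when there is no good partial cover (Claim~\ref{claim:no}). The three claims hold for every fixed $\eta\in(0,1)$.

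\begin{claim}\label{claim:sets}
Given $(X,\FF,\kappa)$ with $\bigcup\FF=X$ and $|\FF|\ge\kappa\ge\max\{r,\sqrt{|X|+1}\}$, it is $\np$-hard to distinguish
\begin{itemize}
\item \textup{Yes:} some $\kappa$ sets cover $X$;
\item \textup{No:} for every $\ell\ge0$, any $\ell$ sets leave at least an $e^{-\ell/\kappa}-\eta$ fraction of $X$ uncovered.
\end{itemize}
\end{claim}
\begin{proof}
Apply Fact~\ref{fact:flt} with $c=\ln(1/\eta)$ and error $\eta/2$. Instances with $\bigcup\FF\ne X$, with $|\FF|<\kappa$, or with $\kappa$ bounded by a constant can be decided in polynomial time, so we exclude them. For large $\kappa$ and $\ell\le c\kappa$ we have $(1-1/\kappa)^\ell\ge e^{-\ell/\kappa}-\eta/2$. For $\ell>c\kappa$ the condition in the No case is vacuous. Finally, take $M=\max\{r,|X|+1\}$ disjoint copies of the system and replace $\kappa$ by $M\kappa$. This gives the lower bound on $\kappa$, and it preserves the No case by the convexity of the exponential function.
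\end{proof}

Let $L=\lceil2|\FF|/\eta\rceil$, and let $d$ be the shortest-path metric of the following connected graph with unit edge lengths.
\begin{itemize}
\item \emph{Hubs.} There is a point $h_F$ for each $F\in\FF$. The hubs form a clique.
\item \emph{Relays.} There is a point $b_{y,F}$ for each $y\in X$ and $F\in\FF$. It is adjacent to the hubs $h_{F'}$ with $y\in F'$.
\item \emph{Terminals.} There are $L$ points of type $(y,z)$ for each $y,z\in X$. They are adjacent to the relays $b_{y,F}$ with $z\in F$.
\end{itemize}
The relays and terminals with first index $y$ form \emph{branch} $y$. The relays of branch $y$ form a group $G_y$. All hubs and terminals form one more group $G_0$. Every group has requirement $\kappa$, so $t=|X|+1$ and $k=\kappa(|X|+1)$. By the choice of $L$,
\begin{equation}\label{eq:few}
2\kappa\le k\le|\FF|(|X|+1)\le\eta n .
\end{equation}
In particular, all but an $\eta$ fraction of the points are terminals.

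\begin{claim}\label{claim:yes}
In the Yes case, $\opt=1$.
\end{claim}
\begin{proof}
For each set $F$ of a cover by exactly $\kappa$ sets, open $h_F$ and the relays $b_{y,F}$ for all $y$. This set is fair. Every hub is open or adjacent to an open hub, every relay is adjacent to an open hub, and every terminal is adjacent to an open relay. Since $k<n$, no fair set has cost below $1$.
\end{proof}

For $S\subseteq U$, let $\beta_0=|S\cap G_0|/\kappa$ and $\beta_y=|S\cap G_y|/\kappa$. Put $\chi_y=1$ if $S$ contains no terminal of branch $y$ and no hub $h_F$ with $y\in F$. Otherwise put $\chi_y=0$. Averages over $y$ are uniform on $X$.

\begin{claim}\label{claim:no}
In the No case, every set $S$ with $|S|\le k$ satisfies
\[
\avg_y\chi_y\ge e^{-\beta_0}-\eta,\qquad
q_1(S)\ge\avg_ye^{-\beta_y}-3\eta,\qquad
q_2(S)\ge\avg_y\chi_ye^{-\beta_y}-2\eta .
\]
\end{claim}
\begin{proof}
Take the set $F$ for each open hub $h_F$, and one set containing $y$ for each open terminal of branch $y$. These at most $\beta_0\kappa$ sets cover every $y$ with $\chi_y=0$. This gives the first inequality.

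Fix $y$. At least an $e^{-\beta_y}-\eta$ fraction of the elements $z$ lie in no set $F$ with $b_{y,F}\in S$. For such $z$, a terminal of type $(y,z)$ has no open neighbor. It is therefore at distance at least $2$ from $S$, unless it is one of the at most $\eta n$ open points. The only points at distance $0$ or $2$ from this terminal are terminals of branch $y$ and hubs $h_F$ with $y\in F$. So if $\chi_y=1$, it is at distance at least $3$ from $S$. Average over $y$, and subtract a further $\eta$ for the points that are not terminals.
\end{proof}

Now set $\eta=\delta=\epsilon/9$, and let $S$ be $\delta$-fair in the No case. Then $\beta_0$ and all $\beta_y$ are at most $1+\eta$, and $e^{-1-\eta}\ge1/e-\eta$. Claim~\ref{claim:no} yields
\[
q_1(S)\ge1/e-4\eta,\qquad q_2(S)\ge(1/e-2\eta)(1/e-\eta)-2\eta\ge1/e^2-4\eta .
\]
By \eqref{eq:few}, the average distance is at least $(1-\eta)+q_1(S)+q_2(S)\ge1+1/e+1/e^2-9\eta$. This proves (b).

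For one-per-group instances we use the duplication of~\cite{thejaswi}. Replace each group by $\kappa$ copies with requirement $1$. Put copies of the same point at distance $1/2$, and keep all other distances. In the Yes case the optimum is still $1$. In the No case, a solution projects to a set with at most $\kappa$ points in each original group, and no copy is closer to the solution than its original is to the projection. Every point has the same number of copies, so (b) carries over.
\end{proof}

\begin{remark}\label{rem:lottery}
The theorem applies to lotteries as well. Suppose that an efficiently samplable lottery over $\delta$-fair sets had $\Pr[d(v,S)\ge3\,\opt]\le1/e^2-2\epsilon$ for all $v$. In case (a), Markov's inequality shows that a sample has $q_2(S)<1/e^2-\epsilon$ with constant probability. In case (b) no sample does. Hence $\np=\mathsf{RP}$. The same reasoning applies to $q_1$ and to the expected distance. For large $r$, the hard instances satisfy the hypotheses of Theorems~\ref{thm:basic}(b) and~\ref{thm:large}, so the constants in those theorems are optimal.
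\end{remark}

\subsection{Two groups regime}

With two groups, a solution can shift relays toward the branches that its hubs have missed. We show that any resulting gain in $q_2$ is paid for in $q_1$.

\begin{theorem}\label{thm:hardtwo}
Fix $\epsilon\in(0,1)$. For instances with two groups and positive requirements, it is $\np$-hard to distinguish the case $\opt=1$ from the case that every fair set $S$ satisfies
\[
q_1(S)+\lambda\,q_2(S)\ge\frac{(1+\lambda)^{1/e}}{e}-\epsilon\qquad\text{for all }\lambda\in[0,1].
\]
In the latter case $q_1(S)\ge1/e-\epsilon$, and if $q_1(S)\le1/e+\epsilon$, then $q_2(S)\ge1/e^2-3\sqrt\epsilon$.
\end{theorem}

\begin{proof}
Use the construction above with $\eta=\epsilon/6$, and merge the groups $G_y$, $y\in X$, into one group with requirement $\kappa|X|$. Claims~\ref{claim:yes} and~\ref{claim:no} are unaffected. A fair set now has $\beta_0=1$ and $\avg_y\beta_y=1$. In the No case, $\rho=\avg_y\chi_y\ge1/e-\eta$. The inequality of arithmetic and geometric means gives
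\[
q_1(S)+\lambda q_2(S)\ge\avg_y\,(1+\lambda\chi_y)e^{-\beta_y}-5\eta
\ge\frac{(1+\lambda)^\rho}{e}-5\eta\ge\frac{(1+\lambda)^{1/e}}{e}-6\eta .
\]
Taking $\lambda=0$ gives the bound on $q_1$. For the last assertion, use $(1+\lambda)^{1/e}\ge1+\lambda/e-\lambda^2$. If $q_1(S)\le1/e+\epsilon$, this gives $q_2(S)\ge1/e^2-\lambda-2\epsilon/\lambda$, and we take $\lambda=\sqrt\epsilon$.
\end{proof}

\begin{remark}
The inequality is linear in $q_1$ and $q_2$, so it transfers to lotteries as in Remark~\ref{rem:lottery}. Thus the pair $(1/e,1/e^2)$ in Theorem~\ref{thm:fixed} is Pareto optimal unless $\np=\mathsf{RP}$. Under the same assumption, the choice $\lambda=1$ together with \eqref{eq:few} shows that the best expected distance for two groups is at least $1+2^{1/e}/e>1.474$ times $\opt$.
\end{remark}

\section{Further Related Work}\label{sec:related}

Kleindessner et al.~\cite{kleindessner} proposed fair $k$-center for data summarization. It is a special case of matroid center, for which Chen et al.~\cite{chen} gave a $3$-approximation, and Jones et al.~\cite{jones} reached the same factor faster. Maximizing coverage under a matroid constraint~\cite{ccpv} serves a $1-1/e$ fraction of the points within $\opt$. We know of no earlier result that guarantees a larger fraction, under group requirements, at any factor below $3$. Center problems with outliers and their lottery versions~\cite{hpst-outliers} pose a different question, since there the benchmark may itself ignore points.

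The closest work is that of Harris et al.~\cite{hlpst}. For $k$-center they move part of the fractional mass of each cluster onto the cluster's own center. This gives expected distance $1.608\,\opt$, and $1.592\,\opt$ by a refinement whose analysis is numerical. They also prove a lower bound of $1+1/e$. Their bound $1.608$ allows each point its own radius, which ours does not. Harris, Pensyl, Srinivasan and Trinh~\cite{hpst-knapsack} extend guarantees of the form $1+2/e+\epsilon$ to knapsack constraints. The outer scheme of Theorem~\ref{thm:fixed}, which guesses the heavy centers and then applies multiplicative weights~\cite{ahk}, follows that line of work.

Several other tools are borrowed. Maximal families of disjoint balls go back to Hochbaum and Shmoys~\cite{hs86}. Opening one center in each such ball according to a fractional solution is the rounding of Chudak and Shmoys~\cite{chudak}, also used in~\cite{hlpst}. Exponential clocks were applied to facility location by An et al.~\cite{an}. Stacking set cover instances in layers is the idea of Chuzhoy et al.~\cite{chuzhoy}, and we use the groups to control the budget of each layer and branch. To our knowledge, inequality~\eqref{eq:second}, the pivot rule that exploits it, and the threshold $1/e^2$ are new.

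\section{Conclusions}\label{sec:conclusions}

Fair $k$-center and fair $k$-supplier share the worst-case threshold $3$, but they differ in how many points are exposed to it. With large requirements, the fraction is $1/e^2$ for centers, against $1/e$ for suppliers, and the risk can be spread so that no point bears more than this share.

Three gaps remain. For one-per-group instances, the best probability of service within $2\,\opt$ lies between $0.7$ and $1-1/e^2$. For two groups, the best expected distance lies between $1.474$ and $1.504$ times $\opt$. Without groups, it lies between $1+1/e$ and $1+1/e+1/e^2$. In view of Theorem~\ref{thm:hardmany}, any improvement of this last upper bound would show that group requirements have a computational price for lotteries too.

\end{document}
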